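\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\sP}{\#\mathsf{P}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\title{A Complexity Dichotomy for Wess--Zumino--Witten Current Correlators}
\author{Claude}
\date{Autonomous unpublished manuscript}

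\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of evaluating $n$-point current correlators on the plane in every Wess--Zumino--Witten model with a fixed simple Lie algebra and a fixed positive integer level. For $SU(2)_2$ they are Pfaffians. In every other model it is $\sP$-hard to compute them, to find their sign, or to approximate their modulus within a factor of two, even at well-separated real points. Unless the polynomial hierarchy collapses, none of these models has a neural presentation of polynomial cost that performs one of these tasks on all inputs, whatever its architecture, training or duality frame. For $SU(N)_K$ currents with rank-one nilpotent generators, exact evaluation takes polynomial time when $(N-1)(K-1)\leq1$ and is $\sP$-hard otherwise. This criterion is invariant under level--rank duality. The proof encodes an arbitrary permanent in the positions of the currents.
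\end{abstract}

\section{Introduction}\label{sec:introduction}

An exactly solvable field theory comes with a formula for each of its correlation functions. The formula may have a very large number of terms, and one often hopes that a free-field representation or a duality will reorganize them into something easy to evaluate. For neural network field theory (NNFT) this hope raises a concrete question: among all architectures that realize a given conformal field theory, is there one that evaluates its $n$-point functions at a cost polynomial in $n$?

In NNFT, correlators are averages over the parameters of a network \cite{HMS}. Very general theories admit such a description \cite{FHM}, although exact realizations at finite width face obstructions \cite{FM,Harvey}. Capuozzo, Robinson and Suzzoni \cite{CRS} realized the affine currents of Wess--Zumino--Witten (WZW) models by Wakimoto, coset and Fourier--Berezin networks. They found that presentations of one algebra differ widely in accuracy and running time. They then asked for an analysis combining all sources of error and cost, in order to decide when level--rank duality gives a computational advantage. A comparison of particular architectures cannot exclude a better one. We bound all of them at once, in the regime of many insertions, by determining the complexity of the correlators themselves.

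The answer is a dichotomy with a single tractable model. The current correlators of $SU(2)_2$ can be computed in polynomial time. Those of every other simple Lie algebra and positive integer level are $\sP$-hard: an algorithm for them would compute permanents, and hence count the solutions of any problem in $\mathsf{NP}$. This includes the dual pair $SU(2)_3$, $SU(3)_2$ studied in \cite{CRS} and its parent $SU(6)_1$. It also includes $SU(2)_1$ and $E_8$ at level one, despite their free-boson constructions.

The proof uses the mismatch between bosonic and fermionic descriptions of a current algebra. One Cartan current is always the number current of a complex free fermion, so its correlators are determinants. We show that colliding copies of this current produce determinants with arbitrarily prescribed rows. A root current is a branch point for this fermion unless its charge is an integer. Superposing a root current with the identity therefore switches a branch cut on and off, and nearby rows can be made to depend on the state of the switch. Summing over the switches gives a permanent. Only for $SU(2)_2$ does every choice of Cartan current give integer charges.

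Earlier hardness results associated with WZW models concern their topological data, such as the Jones polynomial \cite{JVW} and invariants of three-manifolds \cite{Galindo}. There the input is a link or a manifold. Current correlators have no monodromy, and our boundary is different: the Jones polynomial is easy for $SU(2)_1$ and $SU(2)_4$. Work on the simulation of conformal field theories has sought approximation algorithms \cite{KS,ZW}. The closest combinatorial results are the hardness of fermionants \cite{MM}, mixed discriminants \cite{Gurvits} and products of two-forms \cite{Ivanov}. Those reductions choose their matrix entries freely. In a correlator the propagator is fixed to be $1/(z_a-z_b)$, and overcoming this rigidity is the main task of the proof. To our knowledge, the complexity of WZW current correlators has not been determined before.

\paragraph{Summary of contributions.}
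The Lie algebra and the level are fixed throughout, and the number of insertions grows.
\begin{itemize}
\item \textbf{Permanents as current correlators.} Outside $SU(2)_2$, the permanent of an integer matrix with $m$ nonzero entries is obtained by rescaling and rounding one correlator of $O(m^2)$ currents (Theorem~\ref{thm:embedding}).
\item \textbf{A dichotomy for all simple WZW models.} Outside $SU(2)_2$, exact values, signs and factor-two approximations are all $\sP$-hard at well-separated real points (Theorem~\ref{thm:main}). Exact evaluation remains hard on random inputs, under randomized reductions (Proposition~\ref{prop:random}).
\item \textbf{A level--rank symmetric criterion.} For rank-one nilpotent generators of $SU(N)_K$, the boundary for exact evaluation is $(N-1)(K-1)\leq1$ (Theorem~\ref{thm:root}).
\item \textbf{A bound on neural presentations.} A presentation of polynomial cost that performs one of the three tasks on all inputs, outside $SU(2)_2$, would collapse the polynomial hierarchy. This holds even if its training is free (Corollary~\ref{cor:neural}).
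\end{itemize}

\paragraph{For physics readers.}
The Ward identities express a current correlator as a sum over permutations of products of Parke--Taylor factors. For three Majorana fermions, every current is a product of two linear fermion fields and the sum becomes a Pfaffian. Our result says that no other simple current algebra admits an efficiently computable resummation, unless the permanent does. A free-field construction is not enough, because a general current is then a sum of several terms, and the choices multiply.

\paragraph{For machine learning readers.}
A correlator is a function of $O(n)$ real inputs, which a network may represent directly or estimate by sampling. Width, spectral distribution, parameter sharing and training can all improve such a computation. Under the standard assumption that the polynomial hierarchy does not collapse, they cannot give constant relative accuracy on all inputs at polynomial cost outside $SU(2)_2$. This statement does not restrict the gains available at a fixed small $n$, such as those measured in \cite{CRS}.\bigskip

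Section~\ref{sec:currents} states the dichotomies and treats the tractable cases. Section~\ref{sec:cartan} constructs determinants from a Cartan current, and Section~\ref{sec:switches} combines them into permanents. Section~\ref{sec:consequences} completes the proofs and applies them to duality and neural presentations. Section~\ref{sec:discussion} lists open questions. The appendices evaluate a collision limit and control the bit lengths.

\section{Affine currents and their evaluation problems}\label{sec:currents}

Let $\mf g$ be a complex simple Lie algebra, with invariant form $(\cdot,\cdot)$ normalized so that long roots have squared length two. For $\mf{sl}_N$ this is $(X,Y)=\tr XY$. Let $K\in\bZ_{>0}$. All implied constants may depend on $\mf g$ and $K$.

\subsection{Current correlators}

The currents $\cJ^X(z)$ are linear in $X\in\mf g$ and satisfy
\begin{equation}\label{eq:ope}
 \cJ^X(z)\cJ^Y(w)\sim\frac{K(X,Y)}{(z-w)^2}+\frac{\cJ^{[X,Y]}(w)}{z-w}.
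\end{equation}
The vacuum correlator
\begin{equation}
 \cC_n=\bigl\langle\cJ^{X_1}(z_1)\cdots\cJ^{X_n}(z_n)\bigr\rangle,\qquad \cC_0=1,
\end{equation}
is rational and vanishes at infinity in each variable. It is therefore the sum of the principal parts prescribed by \eqref{eq:ope}. We call this the Ward recursion.

Its solution is due to Frenkel and Zhu \cite{FZ}; see also \cite[Section~2.2]{DG}. Write $z_{ab}=z_a-z_b$, and let $\pi$ be a nontrivial finite-dimensional representation with $\tr\pi(X)\pi(Y)=I_\pi(X,Y)$. Then
\begin{equation}\label{eq:cycles}
 \cC_n=\sum_{\sigma}\ \prod_{(a_1\cdots a_k)\in\sigma}
 \left(-\frac{K}{I_\pi}\,\frac{\tr\pi(X_{a_1})\cdots\pi(X_{a_k})}{z_{a_1a_2}z_{a_2a_3}\cdots z_{a_ka_1}}\right),
\end{equation}
where $\sigma$ runs over permutations without fixed points and the product runs over its cycles.

As an intermediate tool we use \emph{shifted currents} $p+\cJ^X(z)$ with $p\in\bC$. Their correlators are given by \eqref{eq:cycles} with fixed points allowed, a fixed point $a$ contributing $p_a$. Three properties follow from this formula.
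\begin{itemize}
\item[(P1)] The product $\cC_n\prod_{a<b}z_{ab}^2$ is a polynomial of total degree at most $n^2$ in the positions and generators.
\item[(P2)] A shifted correlator has modulus at most $n!\prod_a(|p_a|+C\|X_a\|/\Delta)$, where $\Delta=\min_{a\neq b}|z_{ab}|$.
\item[(P3)] If $k$ points collide with all mutual distances comparable to $\eta$, while the other data stay fixed, a shifted correlator is $O(\eta^{-k})$.
\end{itemize}

\subsection{Statement of the dichotomies}

Fix a Chevalley basis $h_j,e_\alpha,f_\alpha$. Let $\mf k_\bQ$ be the rational span of $ih_j$, $e_\alpha-f_\alpha$ and $i(e_\alpha+f_\alpha)$. These elements form a basis of the compact real form with integer structure constants. We call an input \emph{separated} if
\begin{equation}\label{eq:separated}
 X_a\in\mf k_\bQ,\qquad z_a\in\bQ,\qquad |z_a-a|\leq\tfrac14\qquad(a=1,\ldots,n).
\end{equation}
Then $\cC_n$ is a rational number. Passing to Hermitian generators only multiplies it by $i^n$. We write $s$ for the number of bits in the input, and consider three tasks:
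\begin{itemize}
\item \textsc{Exact}: return $\cC_n$.
\item \textsc{Sign}: decide whether $\cC_n$ is positive, zero or negative.
\item \textsc{Modulus}: return a number between $|\cC_n|/2$ and $2|\cC_n|$.
\end{itemize}
Hardness refers to polynomial-time Turing reductions. The counting exponential time hypothesis, \#ETH, asserts that for some $c>0$ no algorithm counts the satisfying assignments of 3-CNF formulas with $v$ variables in time $e^{cv}$.

\begin{theorem}[Dichotomy for currents]\label{thm:main}
If $(\mf g,K)=(\mf{sl}_2,2)$, all three tasks take polynomial time. For every other pair $(\mf g,K)$, each of them is $\sP$-hard on separated inputs, and under \#ETH none can be performed in time $2^{o(\sqrt n)}s^{O(1)}$.
\end{theorem}

For $\mf{sl}_N$, we call $\cJ^X$ a \emph{root current} if $X$ is a nilpotent matrix of rank one. Such a matrix is conjugate to a root vector. The conjugation may differ between insertions.

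\begin{theorem}[Dichotomy for root currents]\label{thm:root}
Let $\mf g=\mf{sl}_N$ with $N\geq2$. Consider exact evaluation for root currents with rational matrices, at rational points with $|z_a-a|\leq\frac14$. This takes polynomial time if $(N-1)(K-1)\leq1$ and is $\sP$-hard otherwise.
\end{theorem}

The hardness proofs start from two facts about $\per A=\sum_\sigma\prod_kA_{k\sigma(k)}$. It is $\sP$-hard to compute for matrices with entries in $\{0,1\}$ \cite{Valiant}. Under \#ETH, it cannot be computed in time $e^{o(m)}$ for matrices with entries in $\{-1,0,1\}$ of which $m$ are nonzero \cite[Theorem~1.3(i)]{DHMTW}.

\subsection{Free-fermion evaluations and upper bounds}

The algorithms in both theorems are standard free-fermion calculations.

\paragraph{Three Majorana fermions.}
Let $\langle\chi_j(z)\chi_k(w)\rangle=\delta_{jk}/(z-w)$ for $j,k=1,2,3$. The currents of $SU(2)_2$ are $\cJ^X=\frac12{:}\chi^{\mathsf T}(\operatorname{ad}X)\chi{:}$. For $X\in\mf k_\bQ$, the matrix $\operatorname{ad}X$ is a rational skew $3\times3$ matrix. It therefore equals $vw^{\mathsf T}-wv^{\mathsf T}$ for some $v,w\in\bQ^3$, and $\cJ^X={:}(v\cdot\chi)(w\cdot\chi){:}$. By Wick's theorem, $\cC_n$ is the Pfaffian of the $2n\times2n$ matrix with zero diagonal blocks and off-diagonal blocks
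\begin{equation}
 \frac1{z_{ab}}\begin{pmatrix}v_a\cdot v_b&v_a\cdot w_b\\w_a\cdot v_b&w_a\cdot w_b\end{pmatrix}.
\end{equation}
Elimination computes it in polynomial time. The same calculation over $\bQ(i)$ covers rational root currents.

\paragraph{Root currents at level one.}
Write $X_a=v_aw_a^{\mathsf T}$ and use the defining representation in \eqref{eq:cycles}. The traces factorize. For $K=1$ this gives $\cC_n=(-1)^n\det[w_a^{\mathsf T}v_b/z_{ab}]$, with zero diagonal.

\paragraph{General models.}
After clearing denominators, \eqref{eq:cycles} is a sum over permutations of efficiently computable integers. Thus \textsc{Exact} takes polynomial time with a $\sP$ oracle, and all the hard cases are polynomial-time equivalent. It also takes time $3^ns^{O(1)}$ without an oracle. One recursion over subsets and path endpoints sums the cycles on each subset, and a second recursion over subsets assembles their products.

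\section{Determinants from a Cartan current}\label{sec:cartan}

From now on $(\mf g,K)\neq(\mf{sl}_2,2)$. We first select a Cartan current under which a root current has nonintegral charge. We then use it to construct determinants with prescribed rows.

\subsection{A nonintegral charge}

Let $e,f$ be the Chevalley vectors for the highest root and its negative. Then $(e,f)=1$, and $\theta^\vee=[e,f]$ has squared length two. For a nonzero rational Cartan element $h_0$, set
\begin{equation}
 h=\frac{h_0}{\sqrt{K(h_0,h_0)}},\qquad q=(\theta^\vee,h),
\end{equation}
so that $K(h,h)=1$, $[h,e]=qe$ and $[h,f]=-qf$.

If $K\neq2$, take $h_0=\theta^\vee$, which gives $q=\sqrt{2/K}$. If $K=2$, the rank is at least two. Take for $h_0$ a simple coroot not orthogonal to $\theta^\vee$. It is not parallel to $\theta^\vee$, and $q$ is the cosine of the angle between them. In both cases
\begin{equation}\label{eq:fractional}
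 q\notin\bZ.
\end{equation}
This is the only place where we exclude $SU(2)_2$.

We write $H=\cJ^h$, $E=\cJ^e$ and $F=\cJ^f$. All computations take place in the fixed number field
\begin{equation}
 \bF=\bQ\bigl(i,\sqrt{K(h_0,h_0)},\sqrt{1-K}\bigr).
\end{equation}
Let $\cO$ be a scalar multiple of a product of currents $E$ and $F$ at distinct points $y_l$, with respective charges $q_l=q$ and $q_l=-q$. Define the multivalued function
\begin{equation}
 \Phi_\cO(z)=\prod_l(z-y_l)^{-q_l}.
\end{equation}
The following identity is a form of the boson--fermion correspondence.

\begin{lemma}\label{lem:bosonization}
One has $\langle\cO\prod_a(p_a+H(z_a))\rangle=\langle\cO\rangle\det\mathsf M$, where
\begin{equation}\label{eq:lax}
 \mathsf M_{aa}=p_a-\frac{\Phi_\cO'(z_a)}{\Phi_\cO(z_a)},\qquad \mathsf M_{ab}=\frac1{z_{ab}}\quad(a\neq b).
\end{equation}
\end{lemma}

\begin{proof}
The Ward recursion gives $\langle\cO\rangle$ times a sum over partial matchings of the indices $a$. A matched pair contributes $z_{ab}^{-2}$. An unmatched index contributes $p_a+\sum_lq_l/(z_a-y_l)=\mathsf M_{aa}$. These are the terms of $\det\mathsf M$ whose cycles have length at most two.

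The cycles on a fixed set of at least three indices sum to zero. Indeed, fix one index $c$ and a cyclic order of the others. Inserting $c$ between consecutive indices $a,b$ multiplies the weight by $z_{ab}/(z_{ac}z_{cb})=z_{ac}^{-1}-z_{bc}^{-1}$. These factors telescope around the cycle.
\end{proof}

\subsection{Collisions and prescribed rows}

A \emph{jet functional of order $d$ at $u$} is a map
\begin{equation}
 \ell(\varphi)=\sum_{k=0}^db_k\frac{\varphi^{(k)}(u)}{k!},\qquad b_d\neq0,
\end{equation}
on functions holomorphic near $u$. Let $\ell_1,\ldots,\ell_r$ be jet functionals of order $d\geq1$ at distinct points $u_1,\ldots,u_r$, with coefficients $b_{jk}$. Put $\Pi(z)=\prod_j(z-u_j)$ and
\begin{equation}\label{eq:gj}
 g_j(z)=\frac{\Pi(z)}{(z-u_j)\Pi'(u_j)}\sum_{k=0}^d\frac{b_{jk}}{b_{jd}}(z-u_j)^{d-k}.
\end{equation}
This is a polynomial with $g_j(u_j)=1$. Near each $u_j$ we place $d$ shifted Cartan currents, with positions and shifts
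\begin{equation}\label{eq:nodes}
 w_{j,a}=u_j+at,\qquad
 p_{j,a}=\sum_{\substack{1\leq a'\leq d\\a'\neq a}}\frac1{(a-a')t}-\frac{g_j'(w_{j,a})}{g_j(w_{j,a})},\qquad a=1,\ldots,d.
\end{equation}

\begin{proposition}[Prescribed rows]\label{prop:rows}
Let $\Lambda_0\neq0$ be the constant \eqref{eq:Lambda0}, which depends only on the functionals and their base points. For every $\cO$ supported away from the $u_j$,
\begin{equation}\label{eq:rows}
 \lim_{t\to0}\Lambda_0\Bigl\langle\cO\prod_{j,a}\bigl(p_{j,a}+H(w_{j,a})\bigr)\Bigr\rangle
 =\langle\cO\rangle\det\left[\ell_j\!\left(z^{k-1}\frac{\Phi_\cO(z)}{\Phi_\cO(u_j)}\right)\right]_{j,k=1}^r.
\end{equation}
In row $j$, the ratio denotes the branch equal to one at $u_j$.
\end{proposition}

The proof is given in Appendix~\ref{app:collision}. It interprets \eqref{eq:lax} as a differentiation matrix, following Calogero \cite{Calogero}. The same matrix is the Calogero--Moser Lax matrix, and the relation between its collisions and Wronskians is due to Wilson \cite{Wilson}. What we need here is the explicit rational choice \eqref{eq:nodes}, which works for all $\cO$ simultaneously.

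\section{Charged switches and the permanent}\label{sec:switches}

A single determinant is easy to compute. We now replace $\cO$ by a sum of exponentially many backgrounds, and arrange that the rows in \eqref{eq:rows} take different prescribed values in different backgrounds.

\subsection{Resolving the branches of a switch}

Take $m$ sites $c=1,\ldots,m$, a small parameter $\delta$, and $r=2m$. At site $c$ we use the local coordinate $x=(z-c)/\delta$. The site carries two rows, with base points
\begin{equation}
 u_c=c,\qquad u_{m+c}=c+\delta,
\end{equation}
and one \emph{switch},
\begin{equation}\label{eq:switch}
 S_c=\bigl(1+\delta E(c+2\delta)\bigr)\Bigl(1+\frac\delta KF(c+3\delta)\Bigr).
\end{equation}
The four terms of $S_c$ are its \emph{branches}. We label them by $\beta=(\beta_1,\beta_2)\in\{0,1\}^2$, recording the presence of $E$ and $F$. The branches $(0,0)$ and $(1,1)$ are neutral. For a row based at $x_0\in\{0,1\}$, branch $\beta$ of the same site contributes to $\Phi_\cO(z)/\Phi_\cO(u_j)$ the factor
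\begin{equation}
 \phi_\beta(x)=\left(\frac{x-2}{x_0-2}\right)^{-q\beta_1}\left(\frac{x-3}{x_0-3}\right)^{q\beta_2}.
\end{equation}
Its Taylor coefficients at $x_0$ lie in $\bF$ and do not depend on $\delta$.

The next lemma is a zero estimate of the kind used in Hermite--Pad\'e approximation of binomial functions \cite{Mahler}.

\begin{lemma}[Branch resolution]\label{lem:resolution}
Let $P_\beta$ be polynomials of degree less than $r$, not all zero. Then $R=\sum_\beta P_\beta\phi_\beta$ vanishes at $x_0$ to order at most $4r+5$.
\end{lemma}

\begin{proof}
Continuation around $2$ and $3$ multiplies $\phi_\beta$ by $e^{-2\pi iq\beta_1}$ and $e^{2\pi iq\beta_2}$. By \eqref{eq:fractional}, these four pairs of multipliers are distinct. The $k\leq4$ nonzero terms of $R$ are therefore linearly independent, and their Wronskian $W$ is not identically zero.

By induction, the $l$th derivative of $P_\beta\phi_\beta$ is $\phi_\beta[(x-2)(x-3)]^{-l}$ times a polynomial of degree at most $r-1+l$. Hence $W$ is a function holomorphic and nonzero at $x_0$, multiplied by a polynomial of degree at most $4(r-1)+6$. Its order of vanishing is at most $4r+2$.

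Replacing one column of $W$ by the sum of all columns leaves $W$ unchanged. The new column is $(R,R',\ldots,R^{(k-1)})$. The order of $R$ thus exceeds that of $W$ by at most three.
\end{proof}

Set $d=4r+6$. By the lemma, the first $d$ Taylor coefficients of the $4r$ functions $(x-x_0)^k\phi_\beta$, $0\leq k<r$, form a matrix of rank $4r$. A functional can therefore take any prescribed values on these functions, even after its coefficient of order $d$ in the coordinate $x$ is set equal to one. We choose its lower coefficients using a fixed one-sided inverse of that matrix. They are then affine functions of the prescribed values, computed by Gaussian elimination over $\bF$.

\subsection{Sums of determinants}

For each $j\leq r$, let two row vectors $\lambda_j^0,\lambda_j^1\in\bQ^r$ be given. We identify a row vector with the functional on polynomials of degree less than $r$ that sends $z^{k-1}$ to its $k$th entry. Choose $\ell_j$ as above so that, for every such polynomial $P(z)$,
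\begin{equation}\label{eq:program}
 \ell_j(P\phi_\beta)=
 \begin{cases}
 \lambda_j^0(P),&\beta=(0,0),\\
 \lambda_j^1(P),&\beta=(1,1),\\
 0,&\beta=(1,0)\text{ or }(0,1).
 \end{cases}
\end{equation}
Since $(x-x_0)^k=\delta^{-k}(z-u_j)^k$, the coefficients of $\ell_j$ in the coordinate $x$ are Laurent polynomials in $\delta$ of size $O(\delta^{1-r})$.

Expand $\prod_cS_c$ into its $4^m$ terms $\cO$, and let $\cD_\delta$ be the sum of the corresponding right-hand sides of \eqref{eq:rows}.

\begin{proposition}[Switched rows]\label{prop:switched}
With the rows listed in order,
\begin{equation}\label{eq:mixed}
 \lim_{\delta\to0}\cD_\delta=\cD:=\sum_{\varepsilon\in\{0,1\}^m}
 \det\bigl(\lambda_1^{\varepsilon_1},\ldots,\lambda_m^{\varepsilon_m},\lambda_{m+1}^{\varepsilon_1},\ldots,\lambda_{2m}^{\varepsilon_m}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
In this proof $m$ and the row vectors are fixed. Consider one term $\cO$. By \eqref{eq:cycles}, $\langle\cO\rangle\to1$ if all its branches are neutral, and $\langle\cO\rangle\to0$ otherwise. Indeed, the prefactor of a nonempty site is compensated only by a two-cycle joining its $E$ and $F$, and that cycle has weight $K/\delta^2$.

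Let row $j$ belong to site $c$, where $\cO$ has branch $\beta$. Its $k$th entry is $\ell_j(\Psi\phi_\beta)$, with
\[
 \Psi(z)=z^{k-1}\,\frac{\Phi^{\rm rest}(z)}{\Phi^{\rm rest}(u_j)}.
\]
Here $\Phi^{\rm rest}$ contains the factors from all other sites. For small $\delta$, the function $\Psi$ is holomorphic and uniformly bounded on $|z-c|\leq\frac12$. Let $P$ be its Taylor polynomial at $u_j$ through degree $r-1$. On $|x-x_0|\leq\frac12$ we have $\Psi-P=O(\delta^r)$. Cauchy's estimate and the bound on the coefficients of $\ell_j$ give
\[
 \ell_j(\Psi\phi_\beta)=\ell_j(P\phi_\beta)+O(\delta).
\]
By \eqref{eq:program}, every entry stays bounded. Terms with a charged branch therefore tend to zero.

If all branches are neutral, then $\Psi\to z^{k-1}$ uniformly, and hence $P\to z^{k-1}$. Writing $\beta=(\varepsilon_c,\varepsilon_c)$, row $j$ tends to $\lambda_j^{\varepsilon_c}$. This proves \eqref{eq:mixed}.
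\end{proof}

\paragraph{Encoding a permanent.}
Sums of the form \eqref{eq:mixed} are known to be hard \cite{Gurvits,Ivanov}. We use the following direct encoding. Let $A$ be a $\nu\times\nu$ integer matrix with $m$ nonzero entries, of which $m_k\geq1$ lie in row $k$. Assign one site to each nonzero entry, and decompose
\begin{equation}
 \bQ^m=\bQ^\nu\oplus\bigoplus_{k=1}^\nu\bQ^{m_k-1}.
\end{equation}
For the site $c$ of the entry $A_{kl}$, let $v_c^1$ be the $l$th basis vector of $\bQ^\nu$. As $c$ runs over the sites of row $k$, let $v_c^0$ run over the basis vectors of $\bQ^{m_k-1}$ and their sum, an empty sum being zero. Any $m_k-1$ of these vectors have determinant $\pm1$.

It follows that $\det(v_1^{\varepsilon_1},\ldots,v_m^{\varepsilon_m})$ equals $\pm1$ when the sites with $\varepsilon_c=1$ meet each row and each column of $A$ exactly once. Otherwise it vanishes. In $\bQ^m\oplus\bQ^m$, take
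\begin{equation}
 \lambda_c^0=(v_c^0,0),\qquad\lambda_c^1=(A_{kl}v_c^1,0),\qquad\lambda_{m+c}^{0}=(0,v_c^{0}),\qquad\lambda_{m+c}^{1}=(0,v_c^{1}).
\end{equation}
Each determinant in \eqref{eq:mixed} is now block diagonal, and the signs of its two blocks cancel. Thus
\begin{equation}\label{eq:permanent}
 \cD=\per A.
\end{equation}

\subsection{Removing the shifts and the limits}

A shift can be produced by a nearby pair of ordinary currents. Below, an arrow between operators at $z$ means convergence of their correlators with any further shifted currents at fixed points different from $z$.

\begin{lemma}[Shifts from positions]\label{lem:shift}
Suppose that $(Y,Y')\neq0$ and $([Y,Y'],X)\neq0$. For $p\neq0$, put $\mu=p\,(Y,Y')/([Y,Y'],X)$. As $t\to0$,
\begin{equation}\label{eq:shift}
 \frac{\mu^2t^4}{K(Y,Y')}\,\cJ^Y(z+t+\mu t^2)\,\cJ^{Y'}(z+t)\,\cJ^X(z)\longrightarrow p+\cJ^X(z).
\end{equation}
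\end{lemma}

\begin{proof}
For small $t$, the function $R(\eta)=\eta^2\langle\cJ^Y(z+t+\eta)\cJ^{Y'}(z+t)\cJ^X(z)\cdots\rangle$ is holomorphic on $|\eta|\leq|t|/2$. On the boundary it is $O(|t|^{-1})$, by (P3). Its first two Taylor coefficients are fixed by \eqref{eq:ope}. Cauchy's estimate gives, for $|\eta|\leq|t|/4$,
\[
 R(\eta)=K(Y,Y')\langle\cJ^X(z)\cdots\rangle+\eta\,\langle\cJ^{[Y,Y']}(z+t)\cJ^X(z)\cdots\rangle+O(|\eta|^2|t|^{-3}).
\]
Set $\eta=\mu t^2$. The error is $O(|t|)$, and the second term tends to $\mu K([Y,Y'],X)\langle\cdots\rangle$.
\end{proof}

For $X\neq0$, each hypothesis of the lemma is the nonvanishing of a nonzero polynomial in $(Y,Y')$, since $[\mf g,\mf g]=\mf g$. We fix suitable rational pairs for $X=h,e,f$.

\begin{theorem}[Permanents as correlators]\label{thm:embedding}
Let $(\mf g,K)\neq(\mf{sl}_2,2)$. Given a square integer matrix $A$ with $m$ nonzero entries and no zero row, one can compute in polynomial time an even $n$ with $m\leq n\leq90m^2$, generators $X_a$ from a fixed finite subset of $\mf k_\bQ\otimes\bF$, distinct points $z_a\in\bF$, and $\Lambda\in\bF$, such that
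\begin{equation}
 |\Lambda\,\cC_n-\per A|\leq\tfrac14.
\end{equation}
\end{theorem}

\begin{proof}
There are three successive limits. By Proposition~\ref{prop:switched} and \eqref{eq:permanent}, $\per A$ is the limit of $\cD_\delta$. By Proposition~\ref{prop:rows}, $\cD_\delta$ is the limit as $t\to0$ of the single shifted correlator
\begin{equation}\label{eq:single}
 \Lambda_0\Bigl\langle\prod_{c=1}^mS_c\prod_{j,a}\bigl(p_{j,a}+H(w_{j,a})\bigr)\Bigr\rangle.
\end{equation}
It has $2m+rd=16m^2+14m$ insertions. Up to scalar factors, each is a shifted current with generator $h$, $e$ or $f$. Finally, Lemma~\ref{lem:shift} replaces each insertion with a nonzero shift by three ordinary currents. This preserves the parity of the number of insertions and at most triples it.

Appendix~\ref{app:bits} shows that each limit is attained within $1/16$ at a parameter value of polynomial bit length.
\end{proof}

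\section{Separated insertions, duality and neural presentations}\label{sec:consequences}

The points in Theorem~\ref{thm:embedding} are algebraic and exponentially close together. We now remove both features, and then pass from exact values to approximations.

\subsection{Interpolation from separated inputs}\label{sec:interpolation}

\begin{proposition}\label{prop:interpolation}
The correlator of Theorem~\ref{thm:embedding} can be computed in polynomial time from values of \textsc{Exact} on separated inputs with the same $n$.
\end{proposition}

\begin{proof}
Write $\bF=\bQ(\omega_0)$. Express the generators and positions as $X_a(\omega_0)$ and $z_a(\omega_0)$, where $X_a(\omega)$ and $z_a(\omega)$ are polynomials of bounded degree with coefficients in $\mf k_\bQ$ and $\bQ$. Set
\[
 z_a(\tau,\omega)=a+\tau\bigl(z_a(\omega)-a\bigr).
\]
Substituting into the polynomial of (P1) gives a polynomial $Q(\tau,\omega)$ of degree at most $D=O(n^2)$ in each variable.

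Take $\omega=0,1,\ldots,D$, and take $D+1$ rational values of $\tau$ so small that all resulting inputs are separated. Polynomially many bits suffice for these values. The answers determine $Q$ by interpolation. Evaluate it at $(1,\omega_0)$ and divide by $\prod_{a<b}z_{ab}^2$.
\end{proof}

\subsection{Signs, approximations and random inputs}

The next reduction locates the zero of a linear function by a search, as in \cite{Aaronson,GJ}.

\begin{proposition}\label{prop:search}
For even $n$, \textsc{Exact} on a separated input reduces in polynomial time to either \textsc{Sign} or \textsc{Modulus} on separated inputs with the same positions.
\end{proposition}

\begin{proof}
Fix $0\neq Y\in\mf k_\bQ$ and put $X_a(\tau)=Y+\tau(X_a-Y)$. Let $\gamma_k(\tau)$ be the correlator with generators $X_1(\tau),\ldots,X_k(\tau),Y,\ldots,Y$. As in Lemma~\ref{lem:bosonization},
\begin{equation}\label{eq:abelian}
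 \gamma_0=\bigl(K(Y,Y)\bigr)^{n/2}\sum_{\text{perfect matchings}}\ \prod_{\{a,b\}}z_{ab}^{-2},
\end{equation}
and the sum is a determinant. It is therefore computable. Its terms are positive, and the matching of consecutive points contributes at least $(2/3)^n$.

By multilinearity and (P2), $|\gamma_k-\gamma_0|\leq2^{s^{O(1)}}|\tau|$ for $|\tau|\leq1$. Choose $\tau$ of polynomial bit length so small that every $\gamma_k/\gamma_0$ lies in $[\frac23,\frac43]$. Then $\xi_k=\gamma_k/\gamma_{k-1}$ is a rational number of polynomial bit length in $[\frac12,2]$. Replacing the $k$th generator of $\gamma_k$ by $X_k(\tau)-\xi Y$ gives the correlator
\[
 \gamma_{k-1}\,(\xi_k-\xi).
\]

With \textsc{Sign}, locate $\xi_k$ by bisection. With \textsc{Modulus}, suppose that $\xi_k$ lies in a known interval of length $L$, and query its $17$ equally spaced points, including the endpoints. One of them is within $L/32$ of $\xi_k$. The point with the smallest answer is therefore within $L/8$, so the interval shrinks by a factor of four.

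After polynomially many steps, continued fractions recover $\xi_k$ exactly. This gives $\gamma_n(\tau)=\gamma_0\xi_1\cdots\xi_n$. Since $\gamma_n$ has degree at most $n$ in $\tau$, its values at $n+1$ small arguments determine $\cC_n=\gamma_n(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tractable case was treated in Section~\ref{sec:currents}. A matrix with a zero row has permanent zero. For any other matrix, Theorem~\ref{thm:embedding} and Propositions~\ref{prop:interpolation} and~\ref{prop:search} compute the permanent from polynomially many calls to any one of the three tasks. Every call has $n\leq90m^2$ insertions. This gives both $\sP$-hardness and the bound under \#ETH.
\end{proof}

Exact evaluation is also hard on typical inputs, by the standard self-correction of polynomials \cite{Lipton,GS}. Let $\mathcal U_n$ be the set of separated inputs for which the numbers $4(z_a-a)$ and the coordinates of the $X_a$ lie in $2^{-n}\{0,1,\ldots,2^n-1\}$.

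\begin{proposition}[Random inputs]\label{prop:random}
Let $(\mf g,K)\neq(\mf{sl}_2,2)$. Suppose that an oracle returns $\cC_n$ on at least nine tenths of $\mathcal U_n$, for every $n$. With this oracle, permanents of $\{0,1\}$-matrices can be computed in randomized polynomial time.
\end{proposition}

\begin{proof}
For such a matrix, the queries of Proposition~\ref{prop:interpolation} have $n^{O(1)}$ bits. With $\pi$ the adjoint representation, the polynomial of (P1) has coefficients in $\bZ[1/I_\pi]$. By the Chinese remainder theorem, it suffices to evaluate it at a query modulo polynomially many primes $p$ with $10(n^2+1)<p\leq n^{O(1)}$. We choose primes that divide neither $2I_\pi$ nor a denominator of the query.

Modulo $p$, take a line through the query with a uniformly random direction vector, and take $10(n^2+1)$ distinct nonzero parameter values. Each resulting point is uniformly distributed. Lift it to a random element of $\mathcal U_n$ with the same residues. The lift is within $O(np\,2^{-n})$ of uniform in total variation.

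For large $n$, the expected fraction of wrong answers is below $0.11$. By Markov's inequality, this fraction is below $0.4$ with probability greater than $2/3$. The restriction of the polynomial to the line has degree at most $n^2$, so Berlekamp--Welch decoding then recovers it. Repetition and a majority vote make the failure probability exponentially small.
\end{proof}

\subsection{Root currents and level--rank duality}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
The condition $(N-1)(K-1)\leq1$ means $K=1$ or $N=K=2$. Both cases were treated in Section~\ref{sec:currents}. In the remaining cases the shifted correlator \eqref{eq:single} is available, and we must replace its Cartan currents by root currents.

If $(Y,Y')=1$, then \eqref{eq:ope} gives
\begin{equation}\label{eq:semisimple}
 t\Bigl(\frac1t+\cJ^Y(z+t)\Bigr)\Bigl(p-\frac Kt+\cJ^{Y'}(z)\Bigr)\longrightarrow p+\cJ^Z(z),\qquad Z=Y'-KY+[Y,Y'].
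\end{equation}
Our $h$ is a multiple of a coroot $h_\alpha$. In the corresponding $\mf{sl}_2$, the choice $Y=e_\alpha$, $Y'=f_\alpha$ gives
\[
 Z=\begin{pmatrix}1&-K\\1&-1\end{pmatrix},\qquad Z^2=(1-K)\mathbf 1.
\]
Since $K\neq1$, the matrix $Z$ is conjugate under $GL_2(\bF)$ to a nonzero multiple of $h$. After conjugating $Y,Y'$ and rescaling, \eqref{eq:semisimple} expresses any $p+H$ as a limit of two shifted root currents.

Next remove the shifts by Lemma~\ref{lem:shift}. For a nilpotent $X\neq0$ in a root $\mf{sl}_2$, choose nilpotents $Y,Y'$ in the same subalgebra so that no two of $X,Y,Y'$ are proportional. They are three distinct points on a nonsingular conic. Hence $(Y,Y')\neq0$ and the three are linearly independent, which gives $([Y,Y'],X)\neq0$. By Appendix~\ref{app:bits}, the four limits together approximate $\per A$ within $1/4$ by a rescaled correlator of root currents.

Up to a scalar, each of its generators is $f_\alpha$ or $e_\alpha-\zeta h_\alpha-\zeta^2f_\alpha$, for some root $\alpha$ and some $\zeta\in\bF$. Apply the interpolation of Section~\ref{sec:interpolation} with $\zeta$ written as a rational polynomial in $\omega$. Every query then has rational nilpotent generators of rank one.
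\end{proof}

Level--rank duality pairs $SU(N)_K$ with $SU(K)_N$ \cite{NT}. The criterion of Theorem~\ref{thm:root} is symmetric under this exchange. For $N,K\geq2$, Theorem~\ref{thm:main} also places both partners on the same side, and the only tractable point is the self-dual one. For unrestricted currents the symmetry fails at $K=1$, where $SU(N)_1$ is hard and its partner is trivial. No duality can efficiently translate the current correlators of a hard model into those of a tractable one, unless permanents can be computed in polynomial time.

\subsection{Consequences for neural presentations}

By a \emph{presentation of polynomial cost} we mean a family of randomized Boolean circuits, one for each input length $s$, of size $s^{O(1)}$. This includes every architecture, regulator, mode truncation and estimator whose sampling and readout take polynomially many bit operations in total. Any Berezin contraction counts as part of the readout. The circuits need not be efficiently constructible, so the cost of designing or training the network is not counted.

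\begin{corollary}\label{cor:neural}
Let $(\mf g,K)\neq(\mf{sl}_2,2)$. Suppose that a presentation of polynomial cost performs one of the following tasks with probability at least $2/3$ on every separated input:
\begin{enumerate}
\item[(a)] \textsc{Sign};
\item[(b)] \textsc{Modulus};
\item[(c)] return $\cC_n$ within $2^{-b}$, where $b$ is supplied in unary as part of the input.
\end{enumerate}
Then $\mathsf P^{\sP}\subseteq\mathsf P/\mathrm{poly}$, and the polynomial hierarchy collapses to its second level.
\end{corollary}

\begin{proof}
The median of $O(s)$ independent runs fails with probability less than $2^{-s}$. Some fixed choice of random bits therefore works for all inputs of length $s$. In case (c), a polynomially large $b$ and continued fractions give the exact value. Theorem~\ref{thm:main} now gives circuits of polynomial size for every problem in $\mathsf P^{\sP}$. The collapse follows from $\mathsf{NP}\subseteq\mathsf P/\mathrm{poly}$ by the Karp--Lipton theorem \cite{AB}.
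\end{proof}

In particular, the conclusion applies to any estimator $\widehat\cC$ of polynomial cost satisfying
\begin{equation}
 \bigl|\mathbb E\,\widehat\cC-\cC_n\bigr|^2+\operatorname{Var}\widehat\cC\leq\tfrac1{12}\,\cC_n^2
\end{equation}
on all separated inputs, since Markov's inequality then gives (b). The left-hand side contains the width, regulator and truncation biases together with the sampling error.

The reductions for (a) and (b) query points close to zeros of the correlator. Task (c) is hard away from zeros as well. Indeed, the last step of Proposition~\ref{prop:search} needs only the values $\gamma_n(\tau)$, which lie within a factor of two of the explicit nonzero number \eqref{eq:abelian}.

\section{Discussion and outlook}\label{sec:discussion}

The current correlators of a simple WZW model at positive integer level are either Pfaffians or as hard as permanents, and the first alternative occurs only for $SU(2)_2$. The distinction is made by the charges of the root currents relative to the fermion of a Cartan current. Since the lower bound concerns the continuum correlators, it applies equally to the Wakimoto, coset and Fourier--Berezin presentations of \cite{CRS} and to any later architecture.

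Two quantitative questions remain. Our algorithm takes time $3^ns^{O(1)}$, whereas the conditional lower bound is exponential in $\sqrt n$. Also, the result for random inputs concerns exact values. We have not shown that constant relative accuracy is hard on typical inputs, which is the regime most relevant to training.

Other chiral algebras need a further idea. Stress-tensor correlators are cycle-weighted permanents \cite{HT}, with free-fermion evaluations at $c=\frac12$ and $c=-2$. Correlators containing only the two fixed currents $E$ and $F$ of $SU(2)_K$ give the Read--Rezayi wavefunctions \cite{RR}. In neither setting do we know a substitute for the shifted Cartan current used in Proposition~\ref{prop:rows}. Finding one for the stress tensor would extend the method to conformal field theories with no continuous internal symmetry.

\appendix

\section{The collision limit}\label{app:collision}

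We prove Proposition~\ref{prop:rows}. Near $u_j$, put $G_j=g_j\Phi_\cO/\Phi_\cO(u_j)$, so that $G_j(u_j)=1$. Enumerate the $rd$ points \eqref{eq:nodes} as $w_1,\ldots,w_{rd}$, and let $\Pi_t(z)=\prod_b(z-w_b)$. On a small fixed disc about each $u_j$, define
\begin{equation}
 V_t(z)=-\frac{G_j'(z)}{G_j(z)}-\sum_{l\neq j}\sum_{a=1}^d\frac1{z-w_{l,a}}.
\end{equation}
This is holomorphic in $z$ and in small $t$. The diagonal entries of \eqref{eq:lax} become
\begin{equation}\label{eq:diagonal}
 \mathsf M_{bb}=V_t(w_b)+\sum_{c\neq b}\frac1{w_b-w_c}.
\end{equation}

\paragraph{A differential operator on polynomials.}
For a polynomial $P$ of degree less than $rd$, let $T_tP$ be the polynomial of degree less than $rd$ that is congruent to $P'+V_tP$ modulo $\Pi_t$ on each disc. For $w$ outside the discs,
\[
 (T_tP)(w)=\frac{\Pi_t(w)}{2\pi i}\sum_j\oint_{u_j}\frac{P'(z)+V_t(z)P(z)}{\Pi_t(z)(w-z)}\,dz,
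\]
where the contours bound the discs. Thus $T_t$ is holomorphic at $t=0$.

For $t\neq0$, use the basis $L_b=\Pi_t/(z-w_b)$. It satisfies $L_b(w_c)=\delta_{bc}\Pi_t'(w_c)$ and
\[
 L_b'(w_c)=\frac{\Pi_t'(w_c)}{w_c-w_b}\quad(c\neq b),\qquad
 L_b'(w_b)=\Pi_t'(w_b)\sum_{c\neq b}\frac1{w_b-w_c}.
\]
By \eqref{eq:diagonal}, the matrix of $T_t$ in this basis is $\mathsf M$. Hence $\det\mathsf M\to\det T_0$.

\paragraph{The determinant at the collision.}
At $t=0$ we have $\Pi_t=\Pi^d$. The function $\psi_j=(z-u_j)^d/(\Pi^dG_j)$ is holomorphic and nonzero near $u_j$, and $\psi_j'/\psi_j=V_0$. Let $a_{j,k}(P)$ be the $k$th Taylor coefficient of $\psi_jP$ at $u_j$. By Hermite interpolation, the $a_{j,k}$ with $0\leq k<d$ are coordinates on the polynomials of degree less than $rd$. Since $\psi_j(P'+V_0P)=(\psi_jP)'$,
\begin{equation}
 a_{j,k}(T_0P)=(k+1)\,a_{j,k+1}(P),\qquad0\leq k<d.
\end{equation}
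Each row with $k<d-1$ has a single nonzero entry. Expanding along these rows gives
\begin{equation}\label{eq:companion}
 \det T_0=\bigl((-1)^{d-1}d!\bigr)^r\det\bigl[a_{l,d}(P_j)\bigr]_{j,l=1}^r,
\end{equation}
where $P_j$ has coordinate $a_{j,0}=1$ and all other coordinates zero.

Let $R_j$ be the principal part of $(z-u_j)^{-d}G_j$ at $u_j$, and let $G_{j,d}$ be the $d$th Taylor coefficient of $G_j$ there. Then $P_j=\Pi^dR_j$, because
\begin{align*}
 \psi_j\Pi^dR_j&=1-G_{j,d}\,(z-u_j)^d+O\bigl((z-u_j)^{d+1}\bigr),\\
 \psi_l\Pi^dR_j&=R_j(u_l)\,(z-u_l)^d+O\bigl((z-u_l)^{d+1}\bigr)\qquad(l\neq j).
\end{align*}
In both cases the coefficient of order $d$ is a residue, which \eqref{eq:gj} expresses through $\ell_j$:
\begin{equation}
 a_{l,d}(P_j)=-\Res_{z=u_j}\frac{G_j(z)}{(z-u_j)^d(z-u_l)}
 =-\frac1{b_{jd}\Pi'(u_j)}\,\ell_j\!\left(\frac{\Pi(z)}{z-u_l}\,\frac{\Phi_\cO(z)}{\Phi_\cO(u_j)}\right).
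\end{equation}
The polynomials $\Pi/(z-u_l)$ form a basis of the polynomials of degree less than $r$. Let $B$ be their coefficient matrix in the basis $1,z,\ldots,z^{r-1}$. Substituting into \eqref{eq:companion} and applying Lemma~\ref{lem:bosonization} proves \eqref{eq:rows}, with
\begin{equation}\label{eq:Lambda0}
 \Lambda_0=\frac{\prod_jb_{jd}\Pi'(u_j)}{\bigl((-1)^dd!\bigr)^r\det B}.
\end{equation}
\hfill$\square$

\section{Bit lengths of the limiting parameters}\label{app:bits}

Here $s$ denotes the bit length of the matrix $A$. We call a quantity \emph{moderate} if its modulus is at most $2^{s^{O(1)}}$. Elements of $\bF$ are stored by their rational coordinates in a fixed basis. Arithmetic and Gaussian elimination over $\bF$ take polynomial time. A nonzero element of polynomial bit length is moderate, and so is its inverse.

\begin{lemma}\label{lem:effective}
Let $R(t_1,\ldots,t_k)$ be rational and regular where $0<|t_a|\leq\rho$ for all $a$. Suppose that it has a finite limit as any one variable tends to zero, with the others fixed in this range. Then $R$ extends holomorphically to the polydisc, and for $|t|\leq\rho$,
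\begin{equation}
 |R(t,\ldots,t)-R(0)|\leq\frac{2M|t|}{\rho},\qquad M=\max_{|t_1|=\cdots=|t_k|=\rho}|R|.
\end{equation}
\end{lemma}

\begin{proof}
The Laurent expansion of $R$ contains no negative power of any variable. The maximum principle bounds $R$ by $M$ on the polydisc. Apply the Schwarz lemma to $R(t,\ldots,t)-R(0)$.
\end{proof}

The value $R(0)$ can be found by taking the limits one at a time. If $M$ and $\rho^{-1}$ are moderate, the error is at most $1/16$ at $t=2^{-s^C}$, for a sufficiently large constant $C$. We check these conditions at each stage. There are at most four stages, so the bit lengths remain polynomial.

\paragraph{The size of the sites.}
The Taylor coefficients of $\Phi_\cO(z)/\Phi_\cO(u_j)$ are polynomials in the quantities $(u_j-y_l)^{-1}$. Thus $\cD_\delta$ is rational in $\delta$. Take $\rho=1/20$. For $0<|\delta|\leq\rho$, the points $c+k\delta$ with $0\leq k\leq3$ have mutual distances at least $|\delta|$, so there is no pole.

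On $|\delta|=\rho$, each $\langle\cO\rangle$ is moderate by (P2). The coefficients of $\ell_j$ are Laurent polynomials of polynomial degree and bit length, and are therefore moderate. On $|z-u_j|\leq\rho/2$, the ratio $\Phi_\cO(z)/\Phi_\cO(u_j)$ is bounded by $2^{2m|q|}$. By Cauchy's estimate, every matrix entry is moderate. So is the sum of the $4^m$ weighted determinants.

\paragraph{The collision of Cartan currents.}
Fix the resulting rational $\delta$. The polynomials $g_j$ and the constant $\Lambda_0$ have polynomial bit length. Since $g_j(u_j)=1$, we can choose $\rho$ with moderate inverse such that $d\rho\leq\delta/4$ and $|g_j-1|\leq\frac12$ on $|z-u_j|\leq d\rho$. Then \eqref{eq:single} is rational in $t$ and has no pole for $0<|t|\leq\rho$. On $|t|=\rho$, its shifts and inverse distances are moderate, and (P2) applies.

\paragraph{The local replacements.}
Consider a shifted correlator whose data have polynomial bit length and whose minimum distance is $\Delta$. Apply \eqref{eq:shift} at each insertion with a nonzero shift, using a separate variable $t_a$. Choose $\rho\leq\Delta/10$ with moderate inverse such that $|\mu_a|\rho\leq\frac12$ for all $a$. All points are then distinct for $0<|t_a|\leq\rho$, and Lemma~\ref{lem:shift} supplies the limit in each variable. On the torus $|t_a|=\rho$, the prefactors and inverse distances are moderate, because $\mu_a$ and $\mu_a^{-1}$ are. Hence (P2) bounds $M$. The replacement \eqref{eq:semisimple} is treated in the same way, with $\rho=\Delta/10$.

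\end{document}
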